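# CHARACTERIZATIONS OF UNIFORM AND LOCAL UNIFORM CONVEXITY BY W-MAPPINGS OF LIPSCHITZ GENERALIZED ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the W-mappings built from the powers of countably many uniformly Lipschitzian generalized asymptotically quasi-nonexpansive mappings with a common fixed point. The weights are prescribed and bounded away from 0 and 1, and on unbounded domains the accumulated errors are assumed to tend to zero. We prove that these W-mappings always recover the common fixed point set if and only if the Banach space is locally uniformly convex. The corresponding property of bounded approximate fixed point sequences with vanishing increments characterizes uniform convexity. Moreover, the unit ball of every Banach space that is not uniformly convex carries a uniformly Lipschitzian quasi-nonexpansive mapping whose modified Mann iteration is not asymptotically regular.

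*Mathematics Subject Classification.* 47H09, 47H10, 46B20.

*Key words and phrases.* W-mapping, generalized asymptotically quasi-nonexpansive mapping, local uniform convexity, asymptotic regularity.

## 1. Introduction

Throughout, $E$ is a real Banach space with closed unit ball $B_E$ and unit sphere $S_E$, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to C$ with fixed point set $F(T)\ne\emptyset$ is called

(i) *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$;

(ii) *asymptotically nonexpansive* if $\|T^nx-T^ny\|\le k_n\|x-y\|$, where $1\le k_n\to1$;

(iii) *generalized asymptotically quasi-nonexpansive* if $\|T^nx-p\|\le k_n\|x-p\|+c_n$, where $1\le k_n\to1$ and $0\le c_n\to0$;

(iv) *uniformly Lipschitzian* if $\|T^nx-T^ny\|\le L\|x-y\|$ for some $L$.

Here $x,y\in C$, $p\in F(T)$ and $n\in\mathbb N$ are arbitrary.

The space $E$ is *uniformly convex* if $x_n,y_n\in S_E$ and $\|x_n+y_n\|\to2$ imply $x_n-y_n\to0$. It is *locally uniformly convex* if this holds whenever $\{x_n\}$ is constant, and *strictly convex* if it holds whenever both sequences are constant.

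Fix $\ell\in(0,\frac12]$ and weights $\alpha_{i,n}\in[\ell,1-\ell]$. Given mappings $T_i:C\to C$, the W-mappings of Nakajo, Shimoji and Takahashi [10] are defined by

$$U_{n+1,n}=I,\qquad U_{i,n}=\alpha_{i,n}T_i^nU_{i+1,n}+(1-\alpha_{i,n})I,\qquad W_n=U_{1,n}.\tag{1.1}$$

For the older construction, which has $T_i$ in place of $T_i^n$, strict convexity is enough.

**Theorem 1.1** ([12]). *In a strictly convex space, the W-mapping without powers of finitely many nonexpansive mappings with a common fixed point fixes exactly their common fixed points.*

In 2013, Cholamjiak, Cholamjiak and Suantai [2] studied (1.1) for mappings of class (iii), with constants $k_{i,n}$ and $c_{i,n}$. Put $\gamma_{n+1,n}=1$, $\varepsilon_{n+1,n}=0$ and

$$\gamma_{i,n}=\alpha_{i,n}k_{i,n}\gamma_{i+1,n}+1-\alpha_{i,n},\qquad \varepsilon_{i,n}=\alpha_{i,n}(k_{i,n}\varepsilon_{i+1,n}+c_{i,n}).\tag{1.2}$$

We call $\{T_i\}_{i=1}^\infty$ *admissible* if

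- each $T_i$ satisfies (iii) and (iv), and $\mathcal F:=\bigcap_iF(T_i)\neq\emptyset$;
- either $C$ is bounded, or $\gamma_{1,n}\to1$ and $\varepsilon_{1,n}\to0$.

Consider the following properties of such a family.

**(W1)** $\bigcap_nF(W_n)=\mathcal F$.

**(W2)** If $\{x_n\}\subset C$ is bounded, $x_{n+1}-x_n\to0$ and $W_nx_n-x_n\to0$, then $T_ix_n-x_n\to0$ for every $i$.

**Theorem 1.2** ([2, Lemma 3.1]). *If $E$ is uniformly convex, every admissible family with $\gamma_{1,n}\to1$ and $\varepsilon_{1,n}\to0$ satisfies* (W1) *and* (W2).

In [2] this lemma is stated for an arbitrary Banach space, proved by an inequality that requires uniform convexity, and applied in Hilbert space. This suggests the following question.

**Question.** In exactly which Banach spaces does (W1) hold, and in which does (W2) hold?

The simplest case of the iteration $x_{n+1}=W_nx_n$ is the modified Mann iteration of Schu [11],

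$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n.\tag{1.3}$$

The standard convergence proofs pass through *asymptotic regularity*, that is, $x_n-Tx_n\to0$. They obtain it from uniform convexity; see Dotson [4] for the iteration without powers, and [1, 6] for finite families. For nonexpansive mappings and no powers, Ishikawa showed that no geometric hypothesis is needed.

**Theorem 1.3** ([7]). *In any Banach space, if $T$ is nonexpansive and $\alpha_n\in[\ell,1-\ell]$, every bounded sequence with $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ satisfies $x_n-Tx_n\to0$.*

**Question.** Is there even one space, apart from the uniformly convex ones, in which (1.3) is asymptotically regular for all uniformly Lipschitzian quasi-nonexpansive mappings?

We answer both questions for every choice of weights in $[\ell,1-\ell]$. Property (W1) for all admissible families characterizes local uniform convexity (Theorem 3.2), and (W2) characterizes uniform convexity (Theorem 3.3). The answer to the second question is no (Theorem 4.1).

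Thus (W1) extends to many nonreflexive spaces, whereas (W2) and asymptotic regularity extend to no further space. For the smaller class (ii), we show that the condition for (W1) lies strictly between strict convexity and local uniform convexity, but we do not identify it.

The sufficiency proofs refine the level-by-level argument of [2]. The main work lies in the converses. There we borrow the idea of retracting onto a ray and translating along it, which goes back to Klee [8] and, for Lipschitz mappings, to Lin and Sternfeld [9].

## 2. Preliminaries

For $x\neq0$ we call $\hat x=x/\|x\|$ the *direction* of $x$. The triangle inequality gives

$$\|\hat x-\hat y\|\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}.\tag{2.1}$$

A functional $f$ *norms* $x$ if $\|f\|=1$ and $f(x)=\|x\|$. Applying a functional that norms $x+y$, we obtain

$$\|w\|\ge\|x+y\|-1\qquad(x,y\in B_E,\ w\in[x,y]).\tag{2.2}$$

For nonempty $D\subset S_E$ and $\delta>0$, put $\varphi_D(0)=0$ and

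$$\varphi_D(x)=\|x\|\big(1-\delta^{-1}\operatorname{dist}(\hat x,D)\big)^+ .$$

**Lemma 2.1.** *Let $V=\{x\in S_E:\operatorname{dist}(x,D)<\delta\}$. Suppose that $G:V\to E$ is bounded by $M$ and that $\|Gx-Gy\|\le M\|x-y\|$ whenever $\|x-y\|\le\delta$. Then $x\mapsto\varphi_D(x)G(\hat x)$, taken to be $0$ where $\varphi_D=0$, is Lipschitz on $E$ with a constant depending only on $M$ and $\delta$.*

*In particular, this holds for $x\mapsto\sum_j\varphi_{A_j}(x)w_j$ if $\|w_j\|\le M$ and the sets $A_j\subset S_E$ have mutual distances at least $3\delta$. At each point, at most one term of this sum is nonzero.*

*Proof.* Call the mapping $\Phi$, and let $x,y\in S_E$. If $\|x-y\|>\delta$, use $\|\Phi x-\Phi y\|\le2M$. Otherwise use the hypothesis on $G$ and the fact that $\varphi_D$ is $\delta^{-1}$-Lipschitz on $S_E$ and vanishes off $V$. This gives the constant $K=M+2M/\delta$ on $S_E$. Since $\Phi$ is positively homogeneous, (2.1) gives the constant $M+2K$ on $E$.

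For the last assertion, take $D=\bigcup_jA_j$ and $G=w_j$ near $A_j$. □

**Lemma 2.2.** *Let $a,b\in B_E$, $\omega=\|b\|\operatorname{dist}(a,\mathbb Rb)>0$ and $q(s)=(1-s)a+sb$. For $s,t\in[0,1]$,*

$$\|q(s)\|\ge\omega/4,\qquad\|\hat q(s)-\hat q(t)\|\ge\omega|s-t|/2,\qquad\operatorname{dist}(b,\mathbb Ra)\ge\omega/2.$$

*Proof.* Let $f$ norm $b$. Choose $g\in E^*$ with $\|g\|=1$, $g(b)=0$ and $g(a)=\operatorname{dist}(a,\mathbb Rb)$. The alternating form $B(x,y)=g(x)f(y)-g(y)f(x)$ has norm at most 2. The assertions follow from $B(q(s),b-a)=B(a,b-\lambda a)=\omega$ and

$$|B(\hat q(s),\hat q(t)-\hat q(s))|\ge|B(q(s),q(t))|=\omega|s-t|.\qquad\square$$

**Lemma 2.3.** *Let $E$ be strictly convex but not uniformly convex. There are a closed subspace $H$ of codimension one, $\theta\in(0,\frac14]$ and $z_j,d_j\in H$ $(j\ge0)$ such that*

(i) *$1-\theta2^{-j}\le\|z_j+sd_j\|\le1$ for $|s|\le2$;*

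(ii) *$\|d_j\|=\theta$ and $\operatorname{dist}(d_j,\mathbb Rz_j)\ge\theta/4$;*

(iii) *$\operatorname{dist}(z_j,E_{j-1})\ge2\theta$, where $E_j=\operatorname{span}\{z_i,d_i:i\le j\}$ and $E_{-1}=\{0\}$.*

*Proof.* By compactness, $E$ must be infinite dimensional. Take $x_j,y_j\in S_E$ with $\|x_j+y_j\|\to2$ and $\|x_j-y_j\|\ge2\epsilon>0$. Along a subsequence, $x_j$ and $y_j$ converge as functionals on a fixed three-dimensional subspace of $E^*$. Hence some $f\ne0$ satisfies $f(x_j)\to0$ and $f(y_j)\to0$. Put $H=\ker f$. After projecting onto $H$ and normalizing, we may assume $x_j,y_j\in S_H$ and $\|x_j-y_j\|\ge\epsilon$.

The sequences $(2x_j+y_j)/3$ and $(x_j+2y_j)/3$ are not both relatively compact, since otherwise $S_E$ would contain a nontrivial segment. Let $\{z_j\}$ be one that is not. Passing to a subsequence, we may assume that it is $5\theta$-separated, where $0<\theta\le\min\{\epsilon/6,1/4\}$. Put $d_j=\theta(y_j-x_j)/\|y_j-x_j\|$. Then $z_j+sd_j\in[x_j,y_j]$ for $|s|\le2$.

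By separation, only finitely many $z_j$ lie within $2\theta$ of any given finite-dimensional subspace. Together with (2.2), this gives (i) and (iii) along a further subsequence.

Finally, if $g$ norms $z_j$, then (i) gives $|g(d_j)|\le\theta/2$. Hence

$$\|d_j-\lambda z_j\|\ge\max\{\theta-\|\lambda z_j\|,\ \|\lambda z_j\|-\theta/2\}\ge\theta/4.\qquad\square$$

## 3. Results for W-mappings

Given $\{x_n\}\subset C$, we write $u_{i,n}=U_{i,n}x_n$ and $v_{i,n}=T_i^nu_{i+1,n}$, so that

$$u_{i,n}=\alpha_{i,n}v_{i,n}+(1-\alpha_{i,n})x_n.\tag{3.1}$$

Limits are taken as $n\to\infty$ with $i$ fixed.

**Lemma 3.1.** *Let $\{T_i\}$ be admissible, let $p\in\mathcal F$, let $\{x_n\}\subset C$ be bounded, and put $\rho_n=\|x_n-p\|$.*

(i) *If $\|W_nx_n-p\|=\rho_n+o(1)$, then for every $i$,*

$$\|v_{i,n}-p\|=\rho_n+o(1),\qquad\|v_{i,n}+x_n-2p\|=2\rho_n+o(1).\tag{3.2}$$

(ii) *If $x_{n+1}-x_n\to0$ and $v_{i,n}-x_n\to0$ for every $i$, then $T_ix_n-x_n\to0$ for every $i$.*

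*Proof.* (i) We first show that $e_i:=\limsup_n(\|u_{i,n}-p\|-\rho_n)^+$ is zero. If $C$ is bounded, then (3.1) gives $e_i\le(1-\ell)e_{i+1}$, and $e_i\le\operatorname{diam}C$ for all $i$. Hence $e_i=0$.

Otherwise, backward induction gives $\|u_{i,n}-p\|\le\gamma_{i,n}\rho_n+\varepsilon_{i,n}$. By (1.2),

$$0\le\gamma_{i+1,n}-1\le(\gamma_{i,n}-1)/\ell,\qquad 0\le\varepsilon_{i+1,n}\le\varepsilon_{i,n}/\ell,$$

so again $e_i=0$. In both cases,

$$\|v_{i,n}-p\|\le\|u_{i+1,n}-p\|+o(1)\le\rho_n+o(1).\tag{3.3}$$

Suppose that $\|u_{i,n}-p\|=\rho_n+o(1)$, as is the case for $i=1$. Let $f_n$ norm $u_{i,n}-p$. By (3.1), (3.3) and the bounds on the weights, both $f_n(v_{i,n}-p)$ and $f_n(x_n-p)$ equal $\rho_n+o(1)$. This proves (3.2) for $i$. Now (3.3) gives $\|u_{i+1,n}-p\|=\rho_n+o(1)$, and the induction continues.

(ii) Let $L_i$ be a uniform Lipschitz constant of $T_i$. By (3.1), $u_{i+1,n}-x_n\to0$, and therefore $\xi_n:=\|T_i^nx_n-x_n\|\to0$. Inserting $x_{n+1}$, $T_i^{n+1}x_{n+1}$ and $T_i^{n+1}x_n$, we get

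$$\|x_n-T_ix_n\|\le(1+L_i)\|x_{n+1}-x_n\|+\xi_{n+1}+L_i\xi_n\to0.\qquad\square$$

**Theorem 3.2.** *For any fixed weights in $[\ell,1-\ell]$, the following are equivalent.*

(a) *$E$ is locally uniformly convex.*

(b) *For every admissible family, $x_n\to z$ and $W_nx_n\to z$ imply $z\in\mathcal F$.*

(c) *Every admissible family satisfies* (W1).

*If* (a) *fails, there is a counterexample to* (W1) *on a ball, with $T_i=I$ for $i\ge3$, $\gamma_{1,n}\to1$ and $\varepsilon_{1,n}=0$.*

*Proof.* (a)⇒(b). Take $p\in\mathcal F$. We may assume $z\ne p$. By (3.2) and local uniform convexity at the direction of $z-p$, we have $v_{i,n}\to z$ for every $i$. Lemma 3.1(ii) and continuity give $T_iz=z$.

(b)⇒(c). Clearly $\mathcal F\subset F(W_n)$. For the other inclusion, use constant sequences.

(c)⇒(a). Suppose that (a) fails. We shall choose $z\in S_E$ and put

$$T_1x=\min\{\|x\|,1\}z,\qquad T_i=I\quad(i\ge3).$$

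The mapping $T_1$ is nonexpansive and idempotent. We shall also construct $T_2$ with $T_20=0$, $T_2z\ne z$ and

$$\|\alpha_{2,n}T_2^nz+(1-\alpha_{2,n})z\|\ge1\qquad(n\ge2).\tag{3.4}$$

Then $W_nz=z$ for all $n$, although $z\notin\mathcal F$.

If $S_E$ contains a segment $[z,y]$ with $y\neq z$, take $C=B_E$ and $T_2x=\|x\|y$.

Otherwise, take $z,y_n\in S_E$ with $\|z+y_n\|\to2$ and $\inf_n\|z-y_n\|>0$. By strict convexity, $\{y_n\}$ has no convergent subsequence. We may therefore assume that $y_0:=z,y_1,y_2,\dots$ are $3\delta$-separated for some $\delta>0$. By (2.2), $\mu_n:=\min\{\|w\|:w\in[z,y_n]\}\to1$, and we may assume $\mu_n\ge\frac12$. Put $\lambda_0=1$ and

$$\lambda_n=1+\ell^{-1}\sup_{j\ge n}(\mu_j^{-1}-1)\qquad(n\ge1).$$

The sequence $\{\lambda_n\}_{n\ge1}$ is nonincreasing and tends to 1. With $\varphi_j=\varphi_{\{y_j\}}$, define $T_2$ by the case $n=1$ of

$$T_2^nx=\min\{\varphi_0(x),1\}\lambda_ny_n+\sum_{j\ge1}\varphi_j(x)\frac{\lambda_{j+n}}{\lambda_j}\,y_{j+n}.$$

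At most one term is nonzero, so the formula follows for all $n$ by induction. It shows that $T_2$ maps $C=\lambda_1B_E$ into itself and that $\|T_2^nx\|\le\lambda_n\|x\|$. By Lemma 2.1, $T_2$ is uniformly Lipschitzian.

A nonzero fixed point would satisfy $\varphi_j(x)>0$ and $\hat x=y_{j+1}$ for some $j$, which is impossible. Hence $F(T_2)=\{0\}$. The family is thus admissible, with $\gamma_{1,n}\le\lambda_n$ and $\varepsilon_{1,n}=0$. Finally, $T_2^nz=\lambda_ny_n$, so the left side of (3.4) is at least $(1+\ell(\lambda_n-1))\mu_n\ge1$. □

**Theorem 3.3.** *For any fixed weights in $[\ell,1-\ell]$, every admissible family satisfies* (W2) *if and only if $E$ is uniformly convex. In every other space, there is a counterexample consisting of quasi-nonexpansive mappings of $B_E$, with $T_i=I$ for $i\ge3$.*

*Proof.* If $E$ is uniformly convex, (3.2) gives $v_{i,n}-x_n\to0$, and Lemma 3.1(ii) applies. If $E$ is not strictly convex, use the first example in the preceding proof with $x_n\equiv z$.

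In the remaining case, use Lemma 2.3. Put $y_j=z_j+d_j$, and let $A_j$ be the set of directions of the points of $[z_j,y_j]$. Since $A_j\subset E_j$ and $\operatorname{dist}(A_j,E_{j-1})\ge\theta$, these sets have mutual distances at least $\theta$. With $\delta=\theta/3$, define $T_1$ and $T_2$ by the case $n=1$ of

$$T_1^nx=\sum_j(1-2^{-j})^n\varphi_{A_j}(x)\hat z_j,\qquad T_2^nx=\sum_j(1-2^{-j})^n\varphi_{A_j}(x)\hat y_j.$$

Again the formulas hold for all $n$, so both mappings are uniformly Lipschitzian. Both strictly decrease the norm of every nonzero vector. Hence they are quasi-nonexpansive, with fixed point set $\{0\}$.

Put $j=\lfloor\sqrt n\rfloor$, $s_n=2\operatorname{dist}(\sqrt n,\mathbb Z)$ and $x_n=s_nz_j$. Then $x_{n+1}-x_n\to0$ and $(1-2^{-j})^n\to1$. Lemma 2.3(i) and the uniform Lipschitz property give, in turn,

$$T_2^nx_n=s_ny_j+o(1),\qquad u_{2,n}=s_n(z_j+\alpha_{2,n}d_j)+o(1),\qquad v_{1,n}=s_nz_j+o(1).$$

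Thus $W_nx_n-x_n\to0$. However, $\|T_2x_n-x_n\|=s_n\theta+o(1)$ has upper limit $\theta$. □

The next result explains why class (iii), rather than class (ii), is the one that detects local uniform convexity.

**Proposition 3.4.** *Fix weights in $[\ell,1-\ell]$.*

(i) *For some equivalent strictly convex norm on $\ell_2$, property* (W1) *fails for an admissible family of asymptotically nonexpansive mappings.*

(ii) *Let $1\le L<\sqrt2$. For some equivalent norm on $\ell_2$ that is not locally uniformly convex,* (W1) *holds for every admissible family with $\limsup_n\operatorname{Lip}(T_i^n)\le L$ for all $i$. In particular, it holds for all admissible asymptotically nonexpansive families.*

*Proof.* Let $|\cdot|$ be the Hilbert norm and $e_0,e_1,\dots$ the usual basis.

(i) Put

$$N_m(x)=\sup_{k\in\mathbb Z}\big(|x\mathbf 1_{\le k}|+|x\mathbf 1_{\ge k+m}|\big),\qquad\|x\|=\sum_{m\ge1}2^{-m}N_m(x).$$

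Then $|x|\le N_m(x)\le\sqrt2|x|$ and $N_m(x)\to|x|$. Equality in the triangle inequality for $\|\cdot\|$ forces equality for every $N_m$, hence for $|\cdot|$. So $\|\cdot\|$ is strictly convex.

It is a lattice norm, the right shift is an isometry, $\|e_n\|=1$, and

$$\|se_0+te_n\|\ge(1-2^{-n})(s+t)\qquad(s,t\ge0).$$

Put $\lambda_0=1$ and $\lambda_n=1+1/(\ell(2^n-1))$. The linear operator $T_2e_j=(\lambda_{j+1}/\lambda_j)e_{j+1}$ satisfies $\|T_2^n\|\le\lambda_n\to1$ and (3.4) with $z=e_0$. Complete the family on $C=\ell_2$ as in Theorem 3.2.

(ii) Fix $\Lambda\in(L,\sqrt2)$, and put $\zeta=\sqrt{\Lambda^2-1}$ and $K=(1+\Lambda)/(1-\zeta)$. Choose $\eta>0$ with $L\sqrt{1+2\eta}<\Lambda$ and $\eta K^2<1$. Define

$$\|x\|^2=\max\{|x|^2,(1+\eta)x(0)^2\}+\eta Q(x),\qquad Q(x)=\sum_{j\ge0}4^{-j}x(j)^2.$$

Then $|x|^2\le\|x\|^2\le(1+2\eta)|x|^2$. For weakly null $\{h_n\}$,

$$\limsup_n\|w+h_n\|^2=\max\{|w|^2+\limsup_n|h_n|^2,\ (1+\eta)w(0)^2\}+\eta Q(w).\tag{3.5}$$

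Since $\|e_0+s\sqrt\eta\,e_n\|\to\|e_0\|$ for $|s|\le1$, the norm is not locally uniformly convex.

Let $z\in\bigcap_nF(W_n)$ and $x_n\equiv z$. We have

$$2\|x\|^2+2\|y\|^2-\|x+y\|^2\ge\eta Q(x-y).$$

Hence (3.2) shows that $v_{i,n}$, and therefore $u_{i,n}$, tends weakly to $z$. It also shows that the numbers $r_i=\limsup_n|v_{i,n}-z|$ are bounded in $i$. It suffices to prove $r_i\le(1-\ell)r_{i+1}$ for all $i$, because then every $r_i$ is zero and Lemma 3.1(ii) applies.

Suppose that $r_i>(1-\ell)r_{i+1}$, so that $\limsup_n|u_{i+1,n}-z|<r_i$. Put $T=T_i$ and $R(x)=\limsup_n|T^nx-x|$. For large $n$, $T^n$ is $\Lambda$-Lipschitz for $|\cdot|$. Hence $R(z)\le(1+\Lambda)r_i$.

We use the asymptotic centre argument for Lifshitz's $\sqrt2$ theorem (see [5]). Let $x'$ minimize $y\mapsto\limsup_n|T^nx-y|^2$ on $C$, with minimum $\rho^2$. By strong convexity,

$$\rho^2+|y-x'|^2\le\limsup_n|T^nx-y|^2\qquad(y\in C).$$

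Taking $y=x$, and then $y=T^mx'$ with $m$ large, gives $|x-x'|\le R(x)$ and $R(x')\le\zeta\rho\le\zeta R(x)$. Iterate $x\mapsto x'$ from $z$. Since $R$ is continuous, the limit $q$ satisfies $R(q)=0$, so $Tq=q$. Moreover $|z-q|\le Kr_i$.

For $w=z-q$ we now have $(1+\eta)w(0)^2<|w|^2+r_i^2$. By (3.5),

$$\limsup_n\|T^nu_{i+1,n}-q\|>\limsup_n\|u_{i+1,n}-q\|.$$

This is impossible for a generalized asymptotically quasi-nonexpansive mapping. □

## 4. Asymptotic regularity theorems

The sequence in Theorem 3.3 could pass through the origin between consecutive almost flat segments. An orbit of (1.3) cannot, because its distance to a fixed point of a quasi-nonexpansive mapping never increases. It must travel along the sphere with a summable loss of norm.

**Theorem 4.1.** *Let $E$ be a Banach space that is not uniformly convex, and let $\{\alpha_n\}\subset[\ell,1-\ell]$. There are a uniformly Lipschitzian quasi-nonexpansive mapping $T:B_E\to B_E$ with $F(T)=\{0\}$ and a point $x_1\in B_E$ such that the sequence* (1.3) *satisfies*

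$$\limsup_{n\to\infty}\|x_n-Tx_n\|>0.$$

*Proof.* Suppose first that $S_E$ contains a nontrivial segment $w(s)=(1-s)w_0+sw_1$, $0\le s\le1$. Put $A=w([\ell^2,1-\ell^2])$ and, for small $\delta$,

$$Tx=\varphi_{\{w_0\}}(x)w_1+\varphi_{\{w_1\}}(x)w_0+\varphi_A(x)w_1.$$

Then $T$ is Lipschitz, $T^3=T$, $\|Tx\|\le\|x\|$ and $F(T)=\{0\}$. On $A$, the mapping $T^n$ equals $w_1$ for odd $n$ and $w_0$ for even $n$. Start from $x_1=w(1-\ell)$. By induction, $x_n\in w([\ell^2,1-\ell])$ for odd $n$ and $x_n\in w([\ell,1-\ell^2])$ for even $n$. Thus $\|x_n-Tx_n\|\ge\ell^2\|w_1-w_0\|$.

Now let $E$ be strictly convex, and take the objects of Lemma 2.3. We construct the orbit first and the mapping afterwards, in six steps. The letters $c,K$ denote positive constants, independent of all running indices, which may change from line to line.

**Step 1.** *There are a curve $\sigma:[0,\infty)\to S_H$ through the normalized segments $[z_j,z_j+d_j]$ and constants $0<\kappa\le1\le\Lambda$ with*

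$$\kappa\min\{|s-t|,1\}\le\|\sigma(s)-\sigma(t)\|\le\Lambda|s-t|.\tag{4.1}$$

Put $p_{2j}=z_j$ and $p_{2j+1}=z_j+d_j$, the signs of the $d_j$ being chosen below. Let $q$ be affine on each $[i,i+1]$ with $q(i)=p_i$, and put $\sigma=\hat q$. Lemma 2.2 applies to $(p_{i+1},p_i)$ with $\omega\ge\theta/8$. Hence $\theta/32\le\|q\|\le1$, the upper bound in (4.1) holds, and

$$\|\sigma(s)-\sigma(t)\|\ge\theta|s-t|/16\tag{4.2}$$

on each $[i,i+1]$.

For $j\ge1$, let $Q_j:E\to E/\mathbb Rz_j$ be the quotient map. We have $\|Q_jd_j\|\ge\theta/4$, and Lemma 2.2 applied to $(z_j,p_{2j-1})$ gives $\|Q_jp_{2j-1}\|\ge\theta/2$. Let $u$ and $w$ be the directions of $-Q_jp_{2j-1}$ and $Q_jd_j$. Choose the signs of $d_1,d_2,\dots$ successively so that $\|u+w\|\ge1$. This does not affect Lemma 2.3. For $s_1,s_2\ge0$,

$$\|s_1u+s_2w\|\ge\max\Big\{|s_1-s_2|,\ \frac{s_1+s_2}2-|s_1-s_2|\Big\}\ge\frac{s_1+s_2}4.$$

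If $2j-1\le s\le2j\le t\le2j+1$, then $Q_j(\sigma(t)-\sigma(s))$ has this form with $s_1+s_2\ge\theta(t-s)/4$. So (4.2) holds on each block $J_j=[2j-1,2j+1]\cap[0,\infty)$.

Finally, let $t\in J_j$, $0\le s<2j-1$ and $\Delta=\|\sigma(t)-\sigma(s)\|$. Since $\sigma(s)\in E_{j-1}$, Lemma 2.3 gives $\Delta\ge\theta(t-2j+1)/2$. Consequently

$$\|\sigma(2j-1)-\sigma(s)\|\le(1+2\Lambda/\theta)\Delta.$$

The left side is at least $\theta(2j-1-s)/16$ if $s\in J_{j-1}$, and at least $\theta$ otherwise. This proves (4.1).

**Step 2.** *Choice of a mesh.*

Cut $[2j-1,2j]$ into $2^j$ equal parts. Cut $[2j,2j+1]$ at the points $2j+2^{-i}$ and $2j+1-2^{-i}$, $1\le i\le j+1$. Then cut every resulting interval into $M$ equal parts, where $M\ge4\Lambda$ is a fixed integer. Let $0=t_0<t_1<\cdots$ be the mesh points and $r_k=t_k-t_{k-1}$. Then

$$\tfrac12\le r_{k+1}/r_k\le2,\qquad\Lambda r_k\le\tfrac18,\qquad\limsup_kr_k>0.\tag{4.3}$$

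The mesh intervals adjacent to an integer $i$ have length at most $2^{-i/2}$.

Put $b_k=\sigma(t_k)$, and let $f_k$ norm $b_k$. We claim that

$$\sum_{k\ge m}\big(1-f_k(b_{k-m})\big)\le Km^22^m\qquad(m\ge1).\tag{4.4}$$

Consider first the terms for which $t_{k-m}$ and $t_k$ lie in the same $[i,i+1]$. For mesh points of this interval, put $\xi_k=f_k(p_{i+1}-p_i)$. Since $(f_{k-m}-f_k)(q(t_k))\le0$,

$$\frac\theta{32}\big(1-f_k(b_{k-m})\big)\le(f_{k-m}-f_k)(q(t_{k-m}))\le(t_k-t_{k-m})(\xi_k-\xi_{k-m}).$$

The differences $\xi_k-\xi_{k-m}$ are therefore nonnegative, and by telescoping their sum is at most $2m\max|\xi_k|$.

If $i=2j-1$, then $|\xi_k|\le2$ and $t_k-t_{k-m}\le m2^{-j}$. If $i=2j$, then $q(t_k)\pm d_j\in B_E$, so $|\xi_k|\le1-\|q(t_k)\|\le2^{-j}$. Summing over $i$, these terms contribute at most $Km^2$.

In every other term, some integer $i$ lies strictly between $t_{k-m}$ and $t_k$. For each $i$ there are at most $m$ such terms. By (4.3), each is at most $\|b_k-b_{k-m}\|\le\Lambda m2^m2^{-i/2}$. This proves (4.4).

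**Step 3.** *Construction of the orbit.*

Put $\beta=\ell\theta/32$, $\eta=\kappa\beta/(256\Lambda)$, $\alpha_0=\ell$ and $x_0=a_0=b_0$. We define

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\|x_n\|b_{k(n)}\qquad(n\ge0)\tag{4.5}$$

in consecutive stages $k=1,2,\dots$, with $k(n)=k$ throughout stage $k$.

Suppose that stage $k$ starts at a point whose direction $a_{k-1}$ satisfies

$$\|a_{k-1}-b_{k-1}\|\le8\eta\Lambda r_k.\tag{4.6}$$

Then $\|a_{k-1}-b_k\|\le2\Lambda r_k\le\frac14$. Hence $y_k(s)=(1-s)a_{k-1}+sb_k$ has norm in $[\frac12,1]$ for $0\le s\le1$. If $\hat x_n=\hat y_k(s)$, then $\hat x_{n+1}=\hat y_k(s')$, where

$$\frac{1-s'}{1-s}=\frac{1-\alpha_n}{1-\alpha_n+\alpha_n\|y_k(s)\|}\in\Big[\ell,1-\frac\ell2\Big].$$

End the stage as soon as the parameter is at least $1-\eta$, and let $a_k$ be the direction reached. By (2.1),

$$\|a_k-b_k\|\le4\eta\Lambda r_k\le8\eta\Lambda r_{k+1},$$

so (4.6) persists.

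The first step of a stage gives $s'=\alpha_n$. The parameters of the points produced in one stage therefore lie in $[\ell,1-\ell\eta]$, and they differ from one another by at least $\ell\eta/2$. Also, by (2.1),

$$\|\hat x_n-b_{k(n)}\|\le4\Lambda r_{k(n)}.\tag{4.7}$$

**Step 4.** *We have $\inf_n\|x_n\|>0$.*

By (4.5), the norms do not increase, and $f_k(x_{n+1})\ge f_k(x_n)$ during stage $k$. So this stage multiplies the norm by at least $f_k(a_{k-1})\ge\frac34$.

We have $a_k=Aa_{k-1}+Bb_k$ with $0\le A\le2\eta\le\frac18$ and $0\le B\le2$. Hence $a_{k-1}$ is a nonnegative combination of the vectors $b_{k-m}$, $1\le m\le k$, with coefficients at most $2\cdot8^{1-m}$. The function $\|\cdot\|-f_k$ is sublinear, so (4.4) gives

$$\sum_k\big(1-f_k(a_{k-1})\big)\le K\sum_m8^{-m}m^22^m<\infty.$$

Therefore $\prod_kf_k(a_{k-1})>0$.

**Step 5.** *There is a Lipschitz curve $\iota:[0,\infty)\to S_E$ with $\iota(t_k)=b_k$ such that, for $n,n'\ge1$ with $n\neq n'$ and all $s,t\ge0$,*

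$$\begin{gathered}\|\iota(s)-\iota(t)\|\ge c\min\{|s-t|,1\},\\ \|\hat x_n-\hat x_{n'}\|\ge cr_{k(n)},\qquad\|\hat x_n-\iota(t)\|\ge cr_{k(n)}.\end{gathered}\tag{4.8}$$

Let $x_n$ be produced in stage $k$, with parameter $s\ge\ell$. Since $\theta/32\le\|q\|\le1$, the direction of $(1-s)b_{k-1}+sb_k$ equals $\sigma(t)$ for some $t\in[t_{k-1}+\beta r_k,t_k]$. By (2.1) and (4.6),

$$\|\hat x_n-\sigma(t)\|\le32\eta\Lambda r_k=\kappa\beta r_k/8.$$

For $l\ne k$ we have $|t-t_l|\ge\beta r_k$, so (4.1) gives $\|\hat x_n-b_l\|\ge\frac78\kappa\beta r_k$.

Next let $x_{n'}$ be produced in a stage $k'>k$, with corresponding point $\sigma(t')$. Put $R=\max\{r_k,r_{k'}\}$. Then $t'-t\ge\beta\max\{r_{k+1},r_{k'}\}\ge\beta R/2$, and hence $\|\hat x_n-\hat x_{n'}\|\ge\kappa\beta R/4$.

Within stage $k$, we have $\kappa r_k/2\le\|a_{k-1}-b_k\|\le\frac14$. By (2.1),

$$\operatorname{dist}(a_{k-1},\mathbb Rb_k)\ge\tfrac12\min_\pm\|a_{k-1}\pm b_k\|\ge\kappa r_k/4.$$

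By Lemma 2.2, $\hat x_n$ is at distance at least $\kappa\ell\eta r_k/16$ from $b_k$ and from the other directions produced in that stage.

Since $k(n)\in\{k,k+1\}$, we conclude that $\hat x_n$ is at distance at least $cr_{k(n)}$ from every other $\hat x_{n'}$ and from every $b_l$.

We now lift $\sigma$ off $H$ between the mesh points. Choose $e\in S_E\setminus H$, and let $P$ be the projection onto $H$ along $e$. Put $g(t)=\min_k|t-t_k|$, and let $\iota(t)$ be the direction of $\sigma(t)+g(t)e$. The norm of this vector lies in $[1/\|P\|,2]$, so $\iota$ is Lipschitz.

The map $x\mapsto x/\|Px\|$ is Lipschitz on $\{x\in S_E:\|Px\|\ge\frac12\}$. It fixes $S_H$ and sends $\iota(t)$ to $\sigma(t)+g(t)e$. Therefore $\|\iota(s)-\iota(t)\|\ge c\|\sigma(s)-\sigma(t)\|$ and

$$\|\hat x_n-\iota(t)\|\ge c\big(\|\hat x_n-\sigma(t)\|+g(t)\big)\ge\frac c\Lambda\inf_l\|\hat x_n-b_l\|.$$

This proves (4.8).

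**Step 6.** *Construction of $T$.*

Each stage is finite. Hence there is a positive, nonincreasing, 1-Lipschitz function $\chi$ on $[0,\infty)$ with $n\chi(t_{k(n)-1})\le r_{k(n)}$ for all $n\ge1$. The map $h(t)=t+\chi(t)$ is nonexpansive and has no fixed point. Moreover,

$$h^n(t_{k(n)-1})\le t_{k(n)}\le h^n(t_{k(n)}).$$

Choose $s_n\in[t_{k(n)-1},t_{k(n)}]$ with $h^n(s_n)=t_{k(n)}$.

On $D=\iota([0,\infty))\cup\{\hat x_n:n\ge1\}$, define $\tau(\iota(t))=t$ and $\tau(\hat x_n)=s_n$. This is well defined by (4.8). By (4.7), $\|\hat x_n-\iota(s_n)\|\le Kr_{k(n)}$. So (4.8) gives $\|x-\iota(\tau x)\|\le K\|x-y\|$ for all distinct $x,y\in D$. Thus $\iota\circ\tau$ is Lipschitz on $D$, and for some $K_0$,

$$\min\{|\tau x-\tau y|,1\}\le K_0\|x-y\|\qquad(x,y\in D).\tag{4.9}$$

We extend $\tau$ by a local version of McShane's formula. Put $\delta=1/(8K_0)$, let $V$ be as in Lemma 2.1, and for $x\in V$ define

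$$\bar\tau(x)=\inf\{\tau(y)+3K_0\|x-y\|:y\in D,\ \|x-y\|<2\delta\}.$$

By (4.9), $\bar\tau=\tau$ on $D$. If $y_0,y\in D$ satisfy $\|x-y_0\|<\delta$ and $2\delta\le\|x-y\|<4\delta$, then (4.9) gives

$$\tau(y)+3K_0\|x-y\|\ge\tau(y_0)+2K_0\|x-y\|-K_0\|x-y_0\|\ge\tau(y_0)+3K_0\|x-y_0\|.$$

So admitting such points $y$ does not change the infimum. If $x,x'\in V$ and $\|x-x'\|\le\delta$, both infima may therefore be taken over $\{y\in D:\|x-y\|<3\delta\}$. Hence $|\bar\tau(x)-\bar\tau(x')|\le3K_0\|x-x'\|$.

Define $Tx=\varphi_D(x)\,\iota(h(\bar\tau(\hat x)))$, with $Tx=0$ where $\varphi_D(x)=0$. Then $\|Tx\|\le\|x\|$ and $T(\rho\,\iota(t))=\rho\,\iota(h(t))$ for $\rho\ge0$. Consequently

$$T^nx=\varphi_D(x)\,\iota\big(h^n(\bar\tau(\hat x))\big).$$

Since $h$ is nonexpansive, Lemma 2.1 shows that $T$ is uniformly Lipschitzian. A nonzero fixed point would have the form $\rho\,\iota(t)$ with $h(t)=t$. Hence $F(T)=\{0\}$, and $T$ is quasi-nonexpansive.

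Finally, $T^nx_n=\|x_n\|b_{k(n)}$ for $n\ge1$, so (4.5) is exactly (1.3). By (4.8),

$$\|x_n-Tx_n\|=\|x_n\|\,\|\hat x_n-\iota(h(s_n))\|\ge c\|x_n\|r_{k(n)}.$$

The upper limit is positive by Step 4 and (4.3). □

**Theorem 4.2.** *For any fixed weights in $[\ell,1-\ell]$, the following are equivalent.*

(a) *$E$ is uniformly convex.*

(b) *For every admissible family with $\sum_n(\gamma_{1,n}-1+\varepsilon_{1,n})<\infty$, every sequence with $x_{n+1}=W_nx_n$ satisfies $x_n-T_ix_n\to0$ for all $i$.*

(c) *For every uniformly Lipschitzian quasi-nonexpansive $T:B_E\to B_E$, every sequence* (1.3) *with $\alpha_n=\alpha_{1,n}$ satisfies $x_n-Tx_n\to0$.*

*Proof.* Assume (a), and let $p\in\mathcal F$. Since $\|x_{n+1}-p\|\le\gamma_{1,n}\|x_n-p\|+\varepsilon_{1,n}$, summability implies that $\|x_n-p\|$ converges. Lemma 3.1(i) and uniform convexity give $v_{i,n}-x_n\to0$ for all $i$. In particular, $x_{n+1}-x_n=\alpha_{1,n}(v_{1,n}-x_n)\to0$, and Lemma 3.1(ii) gives (b).

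For (b)⇒(c), take $T_1=T$ and $T_i=I$ for $i\ge2$. The implication (c)⇒(a) is Theorem 4.1. □

The construction also gives a converse to the classical result for the iteration without powers [4].

**Corollary 4.3.** *Let $0<\alpha<1$. Then $E$ is uniformly convex if and only if, for every uniformly Lipschitzian quasi-nonexpansive $T:B_E\to B_E$, every sequence with $x_{n+1}=(1-\alpha)x_n+\alpha Tx_n$ satisfies $x_n-Tx_n\to0$.*

*Proof.* For $p\in F(T)$, the sequence $\|x_n-p\|$ is nonincreasing and so converges. Uniform convexity then gives $x_n-Tx_n\to0$.

Conversely, if $E$ is strictly convex but not uniformly convex, repeat the proof of Theorem 4.1, choosing $h(s_n)=t_{k(n)}$ in Step 6.

If $S_E$ contains a nontrivial segment $w([0,1])$, put $x=w(\frac{1-\alpha}{2-\alpha})$ and $y=w(\frac1{2-\alpha})$. For small $\delta$, let

$$T=(\varphi_{\{w_0\}}+\varphi_{\{x\}})w_1+(\varphi_{\{w_1\}}+\varphi_{\{y\}})w_0.$$

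Then $T$ is Lipschitz, does not increase norms, satisfies $T^3=T$, and fixes only 0. The iteration started at $x$ alternates between $x$ and $y$. □

**Corollary 4.4.** *Fix weights in $[\ell,1-\ell]$.*

(i) *Every separable Banach space and every reflexive Banach space has an equivalent norm for which all admissible families satisfy* (W1). *The space $\ell_\infty$ has no such norm.*

(ii) *A Banach space has an equivalent norm for which all admissible families satisfy* (W2) *if and only if it is superreflexive. The same holds with* (W2) *replaced by statement* (b) *or* (c) *of Theorem 4.2.*

*Proof.* Separable spaces and reflexive spaces admit equivalent locally uniformly convex norms, whereas $\ell_\infty$ does not. An equivalent uniformly convex norm exists exactly on the superreflexive spaces. These results of Kadec, Troyanski, Lindenstrauss, James and Enflo can be found in [3]. Now apply Theorems 3.2, 3.3 and 4.2. □
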